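# A Nearly Matching Query Lower Bound for Private Learning under Interpolation and the PL Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth losses that satisfy interpolation and the Polyak–Łojasiewicz (PL) condition, private gradient descent with decaying noise attains empirical risk $\exp(-\tilde\Omega(n^2\epsilon^2/(\kappa^3p)))$. Here $n$ is the sample size, $p$ the dimension and $\kappa$ the condition number. We prove a converse. Every $(\epsilon,\delta)$-private algorithm that accesses the losses through polynomially many value and gradient queries has risk at least $\exp(-\tilde O(1+n^2\epsilon^2/(\kappa^2p)))$ on some instance of this non-convex class. The result assumes that $\epsilon\le1$, that $\delta\le1/(8000n)$, and that $p$ and $\kappa$ exceed a fixed polylogarithm. For polylogarithmic $\kappa$ and inverse-polynomial $\delta$, the exponent $n^2\epsilon^2/p$ is therefore optimal up to logarithms. The bound is unconditional, and only the final output has to be private. At very high accuracy, it yields a gap exponential in a power of $p$ between the sample complexities of query-efficient and unrestricted algorithms. The proof constructs a PL landscape that stores one fingerprinting symbol at each of $k$ scales, in dimension polylogarithmic in $k$ and the number of queries.

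## 1 Introduction

Differential privacy usually leaves a training error that is polynomial in $p/(n\epsilon)^2$ (Bassily et al., 2014). Interpolation changes this. When one model fits every sample, the sample-wise gradients shrink during training, and the privacy noise can shrink with them. Anonymous (2027) uses this observation in Noise-Decay DP-GD (ND-DP-GD), which reaches risk $\exp(-\tilde\Omega(n^2\epsilon^2/p))$ on well-conditioned PL problems.

That algorithm pays the same privacy cost each time it halves the loss. Is the repeated payment necessary? There is reason to think it is not. A well-conditioned interpolation problem is so redundant that deleting a few samples leaves its solution set unchanged. One might hope to pay once, get near the solution set, and then converge for free to a point determined by that set alone. With unlimited computation, zero risk is indeed attainable (Remark 2.4). So no purely statistical argument can prove the exponential rate optimal under approximate privacy.

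We show that query-efficient algorithms must pay at every scale. Table 1 places the result among known bounds.

**Table 1: Risk bounds under $(\epsilon,\delta)$-differential privacy.**

| Analysis | Bound | Conditions |
|---|---|---|
| Bassily et al. (2014) | $\tilde\Theta(p/(n\epsilon)^2)$ | Strongly convex, Lipschitz, no interpolation |
| Asi et al. (2022) | Upper, privacy term $\exp(-\tilde\Omega(n\epsilon/(\kappa\sqrt p)))$ | Convex, quadratic growth, interpolation; population risk |
| Anonymous (2027) | Upper, $\exp(-\tilde\Omega(n^2\epsilon^2/(\kappa^3p)))$ | Smooth, PL, interpolation |
| This work | Lower, $\exp(-\tilde O(1+n^2\epsilon^2/(\kappa^2p)))$ | Same class; polynomially many queries; $p,\kappa\ge$ polylog |

The contributions are as follows.

- We prove the lower bound in Table 1 for $\epsilon\le1$ and $\delta\le1/(8000n)$. The algorithm sees exact values and gradients and may process them arbitrarily.
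- We deduce a regime of very high accuracy in which $p^2$ samples suffice without a query limit, while query-efficient algorithms need $\exp(p^{\Omega(1)})$.
- We construct a landscape that reuses the same few dimensions at exponentially many scales without creating a spurious stationary point.

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $z_+=\max(z,0)$. We write $\partial_vf$ for the upper right directional derivative along $v$. The letter $C$ denotes an absolute constant that may change between occurrences. Tildes hide powers of $\log(np/\delta)$.

**Organization.** Section 2 gives the model and the upper bound, and Section 3 states the lower bound. Section 4 builds the landscape, and Section 5 connects it to privacy. The appendices contain the proofs.

### 1.1 Related Work

**Empirical risk bounds.** Asi et al. (2022) obtained near-exponential private rates for convex interpolation problems with growth. Under pure privacy, they proved that accuracy $\alpha$ requires $\Omega(p\log(1/\alpha)/\epsilon)$ samples. Packing arguments of that kind stop improving once $n$ exceeds order $\kappa\log(1/\delta)/\epsilon$. Menart et al. (2024) give polynomial rates under Kurdyka–Łojasiewicz conditions without interpolation. Menart & Nikolov (2025) bound the gradient complexity of optimization with private oracles. Our oracle is not private.

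**Fingerprinting and computational hardness.** We use fingerprinting codes (Boneh & Shaw, 1998; Tardos, 2008) and their connection to privacy (Bun et al., 2014). Giving each user one of two secrets per code position is a traitor-tracing idea (Boneh & Naor, 2008). Traitor tracing underlies the cryptographic hardness of private query release (Dwork et al., 2009; Ullman, 2013). Our task is to realize this structure in a smooth loss that ordinary gradient descent minimizes quickly.

**Oracle constructions.** Hiding random directions from an optimizer is standard (Woodworth & Srebro, 2016; Carmon et al., 2020). Our sets resemble Menger compacta, and we control their dimension by elementary collapses (Whitehead, 1939). The new step is to collapse through secret holes, so that the dimension stays bounded and the stored symbols remain hard to alter.

## 2 Background

A dataset is a list of losses $\ell_1,\dots,\ell_n:\mathbb R^p\to[0,\infty)$, with empirical risk $\mathcal L=\frac1n\sum_i\ell_i$. We normalize the smoothness and the initial risk.

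**Definition 2.1 (Interpolating PL problems).** A dataset belongs to $\mathcal F(n,p,\kappa)$ if every $\nabla\ell_i$ is 1-Lipschitz, $\mathcal L(0)\le1$, the set $\mathcal S=\{\mathcal L=0\}$ is nonempty, and
$$\|\nabla\mathcal L(w)\|^2\ge\frac2\kappa\mathcal L(w)\qquad\text{for all }w\in\mathbb R^p.$$

**Definition 2.2 (Private query algorithms).** A *query* at $w$ returns $\ell_i(w)$ and $\nabla\ell_i(w)$ for all $i$. A *$Q$-query algorithm* makes at most $Q$ adaptive queries, has no other access to the losses, and outputs a point $\hat w$. It is $(\epsilon,\delta)$-DP if
$$\mathbb P_{\mathcal D}(\hat w\in E)\le e^\epsilon\,\mathbb P_{\mathcal D'}(\hat w\in E)+\delta$$
for all events $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one loss.

The following is the guarantee of Anonymous (2027), with the parameters made explicit.

**Theorem 2.3 (Risk of ND-DP-GD).** *Let $\epsilon\le1$ and $\delta\le1/2$. Put*
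$$\bar p=\big(\sqrt p+\sqrt{2\ln(10n^2)}\big)^2,\qquad T=\left\lfloor\frac{n^2\epsilon^2}{64\kappa^2\bar p\ln(1/\delta)}\right\rfloor.$$
*ND-DP-GD is $(\epsilon,\delta)$-DP and makes $T\le n^2$ queries. On $\mathcal F(n,p,\kappa)$ it attains $\mathcal L(\hat w)\le e^{-T/(2\kappa)}$ with probability at least $0.9$.*

*Proof.* See Appendix A. □

**Remark 2.4 (Why queries must be counted).** The PL condition implies $\operatorname{dist}(w,\mathcal S)^2\le2\kappa\mathcal L(w)$ (Karimi et al., 2016). Smoothness then gives $\ell_i\le\kappa\mathcal L$, so at least $n/\kappa$ losses are positive at any $w\notin\mathcal S$. Consider the set of points where fewer than $n/(2\kappa)$ losses are positive. It equals $\mathcal S$, and it is unchanged when fewer than $n/(2\kappa)$ losses are replaced. Propose-test-release privately outputs, with probability $0.9$, any statistic that is unchanged by $C\ln(1/\delta)/\epsilon$ replacements (Dwork & Lei, 2009; Thakurta & Smith, 2013). Without a query limit, $C\kappa\ln(1/\delta)/\epsilon$ samples therefore give zero risk.

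## 3 Exponential Empirical Risk Lower Bound

**Theorem 3.1 (Lower bound).** *There is an absolute constant $C$ such that the following holds. Let $\Gamma=2+\ln(npQ)$, and suppose*
$$p\ge\Gamma^C,\qquad\kappa\ge\Gamma^C,\qquad0<\epsilon\le1,\qquad\delta\le\frac1{8000n}.$$
*For every $(\epsilon,\delta)$-DP $Q$-query algorithm, there is a dataset in $\mathcal F(n,p,\kappa)$ on which, with probability at least $0.9$,*
$$\mathcal L(\hat w)\ge\exp\left(-\Gamma^C\Big(1+\frac{n^2\epsilon^2}{\kappa^2p}\Big)\right).$$

*Proof.* See Appendix E. □

Let $\mathcal R_Q$ be the infimum of the risks that an $(\epsilon,\delta)$-DP $Q$-query algorithm can guarantee with probability $1/2$ throughout $\mathcal F(n,p,\kappa)$. Theorems 2.3 and 3.1 together give its exponent.

**Corollary 3.2 (Optimal exponent).** *Assume the conditions of Theorem 3.1. Let $n^2\le Q\le(np)^{O(1)}$, $\delta\ge(np)^{-O(1)}$ and $\kappa\le\Gamma^{O(1)}$. Whenever $n^2\epsilon^2/p$ exceeds a sufficiently large power of $\Gamma$,*
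$$\mathcal R_Q=\exp\big(-\tilde\Theta(n^2\epsilon^2/p)\big).$$

The privacy cost keeps accumulating even when the number of scales is far larger than the dimension.

**Corollary 3.3 (Sample complexity gap).** *There is $c_0>0$ such that the following holds for all large $p$. Put $R=\lceil\exp(p^{c_0})\rceil$, $\kappa=p$, $\epsilon=1$ and $\delta=1/R$. Consider privately reaching risk $e^{-R}$ with probability $1/2$ on $\mathcal F(n,p,\kappa)$.*

1. *Without a query limit, $n=p^2$ suffices.*
2. *With $R^2$ queries, $n=R$ suffices.*
3. *With $R^{10}$ queries, no $n\le R^{1/3}$ suffices.*

*Proof.* See Appendix E. □

## 4 A Landscape with Many Scales in Few Dimensions

We build one loss $\ell_c$ for each word $c\in\{0,1\}^k$. At scale $s$, the bit $c_s$ guides the optimizer to one end of a secret segment. From that end, the direction of the segment is invisible. So if all samples have the same bit $c_s$, any solution that the algorithm finds records that bit.

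The whole segment must lead to solutions, because a mixture of losses can steer gradient descent to its middle. A product of $k$ segments, however, needs $k$ dimensions. We therefore collapse the product back to dimension $m$ after each step. A collapse needs a hole in one face of each cell, and an optimizer that finds the hole can change the recorded bit. We put the hole in one of $2^m$ secret positions.

Let $m$ be an even integer larger than a sufficiently large absolute constant. Set
$$h=m^{-1},\quad\lambda=m^{-3},\quad\nu=m^{-12},\quad\Lambda=m^{31},\quad b=m^{64},\quad r_s=m^{-44s},\quad\omega_s=\nu r_{s+1}.$$
For $s=1,\dots,k$, draw independent *secrets*
$$d_s,e_s\sim\mathcal N(0,I_b/b),\qquad o^s\sim\mathrm{Unif}\{1/4,3/4\}^{s-1}.$$
Let $\mathcal G$ be the event that $|\langle d_i,d_j\rangle-\mathbf 1_{i=j}|\le1/\Lambda$ and $\|e_j\|\le2$ for all $i,j\le k$. Since $b/\Lambda^2=m^2$, Bernstein's inequality gives $\mathbb P(\mathcal G^c)\le k^22^{-m}$.

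### 4.1 Products and collapses

For $x\in\prod_{j\le s}[0,r_j]$, let $J_s(x)=\{j<s:x_j\notin r_s\mathbb Z\}$. We define a *height* $H_s(x)$.

If $|J_s(x)|\ne m$, put $H_s(x)=0$. Otherwise, put $t=x_s/r_s$ and $o=o^s$, and let $u_j$ be the fractional part of $x_j/r_s$. With $j$ ranging over $J_s(x)$, set
$$A=\min\Big\{\frac t2,\ \min_j\big(1-8|u_j-o_j|\big)\Big\},\qquad B=\min\Big\{2t,\ 2-2t,\ \min_j\frac{u_j}{o_j},\ \min_j\frac{1-u_j}{1-o_j}\Big\},$$
$$H_s(x)=r_s\big(A_++B/20\big).$$
When applied to longer vectors, $J_s$ and $H_s$ read the first $s$ coordinates.

Start from the one-point set $X_0=Y_0=\mathbb R^0$, with $H_0=0$, and define
$$Y_s=X_{s-1}\times[0,r_s],\qquad X_s=\{x\in Y_s:H_s(x)=0\}.$$
A *cell* is an $(m+1)$-dimensional face of the grid $r_s\mathbb Z^s$ that lies in $Y_s$. On a cell, $H_s$ vanishes exactly on the boundary minus the *hole* $\{t=1,\ \max_j|u_j-o_j|<1/8\}$.

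### 4.2 The losses

Write $Dx=\sum_jx_jd_j$ and $|q|_s=(\|q\|^2+\omega_s^2)^{1/2}$. For $y\in\mathbb R^b$, define
$$P_s(x)=\sum_{j\le s}\min\{\operatorname{dist}(x_j,r_s\mathbb Z),\,r_{s+1}\},$$
$$g_s(y)=\min_{x\in Y_s}\big\{|y-Dx|_s+\lambda H_s(x)+\nu P_s(x)\big\}.\tag{1}$$
The first term pulls toward $DY_s$, and the second carries out the collapse. The third makes a small correlation with an unknown direction have exactly no effect. Each $g_s$ is 1-Lipschitz.

Put $d_{k+1}=e_{k+1}=0$, $c_{k+1}=0$ and $a_s=\Lambda\sum_{j\le s}r_je_j$. For $0\le s\le k$, let
$$G_s^c(w)=\mathbb E_\xi\,g_s\big(w-a_{s+1}-c_{s+1}r_{s+1}d_{s+1}+\xi\big),$$
where $\xi$ is uniform in the ball of radius $\omega_s/\Lambda$.

Let $\psi$ equal $0$ on $[0,1]$ and $1$ on $[2,\infty)$, with $\psi(1+z)=3z^2-2z^3$ in between. Fix a smooth nondecreasing $\chi\le16$ on $[0,\infty)$ that equals $z^2$ on $[0,3]$ and is constant on $[4,\infty)$. Put $\chi_0(z)=z^2$, and $\chi_s(z)=(hr_s)^2\chi(z/(hr_s))$ for $s\ge1$. The loss is
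$$\ell_c(w)=\sum_{s=0}^{k-1}\chi_s\big(G_s^c(w)\big)\,\psi\!\left(\frac{G_{s+1}^c(w)}{hr_{s+1}}\right).\tag{2}$$

Finally, we define a decoder that depends only on the secrets. If $g_k(w-a_k)>5hr_k$, set $\mathrm{Dec}(w)=\bot$. Otherwise, take the lexicographically first minimizer $x$ defining $g_k(w-a_k)$, and set $\mathrm{Dec}(w)_j=\mathbf 1\{x_j>r_j/2\}$.

**Proposition 4.1 (Every mixture is well conditioned).** *On $\mathcal G$, the following hold, with $C$ independent of $k$.*

1. *Each $\ell_c$ is nonnegative and $m^C$-smooth, with $\ell_c(0)\le1$ and $\ell_c(a_k)=0$.*
2. *Every convex combination $L$ of the $\ell_c$ satisfies $\|\nabla L\|^2\ge m^{-C}L$ on $\mathbb R^b$.*
3. *If $\mathrm{Dec}(w)=\bot$, then $\ell_c(w)>r_{k+1}^2$ for every $c$.*

*Proof.* See Appendices B and C. □

For a nonempty set of words, call a position *pure* if all the words agree there, and *mixed* otherwise. A word is *consistent* with the set if it agrees with it at every pure position.

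**Proposition 4.2 (Pure positions cannot be changed).** *Fix a nonempty set $\mathcal C\subseteq\{0,1\}^k$. There are a function $\mathcal V$ of the secrets, losses $(\ell'_c)_{c\in\mathcal C}$ determined by $\mathcal V$, and a random set of safe points with these properties.*

1. *For every $w$, we have $\mathbb P(w\text{ is unsafe}\mid\mathcal V)\le4k^22^{-m}$.*
2. *On $\mathcal G$, if $w$ is safe, then $\ell_c=\ell'_c$ near $w$ for all $c\in\mathcal C$.*
3. *On $\mathcal G$, if $w$ is safe, then $\mathrm{Dec}(w)$ is either $\bot$ or consistent with $\mathcal C$.*

*Proof.* See Appendix D. □

## 5 From the Landscape to Privacy

We use the following form of the fingerprinting bound. Its proof combines the arcsine prior of Tardos (2008) with padding by constant columns, as in Peter et al. (2024).

**Lemma 5.1.** *Let $\epsilon\le1$ and $\delta\le1/(8000n)$. Let $W$ be an $(\epsilon,\delta)$-DP map from $n$ words in $\{0,1\}^M$ to $\{0,1\}^M\cup\{\bot\}$. Suppose that, on every input, $W$ outputs a word with probability at least $0.09$ and an inconsistent word with probability at most $0.01$. Then $M\le(8000n\epsilon)^2$.*

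*Proof.* See Appendix E. □

We place $\lfloor p/b\rfloor$ independent copies of the landscape in disjoint blocks of coordinates. An algorithm that descends through $k$ scales then outputs a consistent word of length about $kp/b$. Lemma 5.1 forces $k=O(bn^2\epsilon^2/p)$. Each scale lowers the loss by only a polylogarithmic factor, which gives the exponent in Theorem 3.1.

## 6 Conclusion

For smooth interpolating PL problems with a sufficiently large polylogarithmic condition number, ND-DP-GD has the best exponent among polynomial-query private algorithms, up to logarithms and under the conditions of Corollary 3.2. The obstacle is computational. The solution set of our instances reveals nothing about the samples' words, yet the points that an efficient algorithm can find in it do.

**Limitations and future work.** The logarithmic powers are large and have not been optimized, and constant $\kappa$ is not covered. For large $\kappa$, the upper and lower exponents differ by a factor $\kappa$. The hard losses are purpose-built and accessed through an oracle. We do not prove the bound for standard neural architectures, under the additional Aiming condition used by Anonymous (2027), or with bounded third derivatives.

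## A Proof of Theorem 2.3

Put $q^2=1-1/(2\kappa)$, $C_t=\sqrt{2\kappa}\,q^t$ and $\sigma^2=32T\ln(1/\delta)/\epsilon^2$. Start at $w_0=0$. At step $t$, clip each gradient to norm $C_t$, add $\zeta_t\sim\mathcal N(0,C_t^2\sigma^2I)$ to their sum, divide by $n$, and take a unit step.

Gaussian composition gives $\rho$-concentrated privacy with $\rho=2T/\sigma^2$. This implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP (Bun & Steinke, 2016), and hence $(\epsilon,\delta)$-DP.

By Gaussian concentration, with probability $0.9$ we have $\|\zeta_t\|^2\le C_t^2\sigma^2\bar p$ for all $t$. Suppose $\mathcal L(w_t)\le q^{2t}$. Then $\|\nabla\ell_i(w_t)\|\le\operatorname{dist}(w_t,\mathcal S)\le C_t$, so no gradient is clipped. Smoothness gives
$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\|\nabla\mathcal L(w_t)\|^2}2+\frac{\|\zeta_t\|^2}{2n^2}\le\Big(1-\frac1\kappa+\frac{\kappa\sigma^2\bar p}{n^2}\Big)q^{2t}\le q^{2t+2}.$$
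Induction completes the proof. □

## B Geometry of the Sets $X_s$

Throughout Appendices B and C we work on $\mathcal G$. In particular,
$$\|d_j\|\le2,\qquad\|Dz\|\le2\|z\|_1,\qquad|\langle Dz,d_j\rangle-z_j|\le\|z\|_1/\Lambda.\tag{3}$$

Two facts follow by induction on $s$.

First, each point of $X_s$ has at most $m$ coordinates outside $r_s\mathbb Z$. Indeed, the claim for $X_{s-1}$ gives $|J_s|\le m$ on $Y_s$. When $|J_s|=m$, the condition $H_s=0$ forces $B=0$, and hence $x_s\in\{0,r_s\}$.

Second, $X_s$ is a union of closed faces of the grid $(r_s/8)\mathbb Z^s$. Since $r_{s-1}/8$ is a multiple of $r_s$, the set $Y_s$ is a union of closed faces of $r_s\mathbb Z^s$, of dimension at most $m+1$. Passing to $X_s$ removes the interiors of the cells and their holes. Each hole is an open box with corners on the finer grid, and it lies in exactly one cell.

Thus $0\in X_s$, and $Y_s$ is a compact subset of
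$$\mathcal M_s=\Big\{x\in\prod_{j\le s}[0,r_j]:|J_i(x)|\le m\text{ for all }i\le s\Big\}.$$
On $\mathcal M_s$ we have
$$H_s\le r_s,\qquad\omega_s+\nu P_s\le m^{-10}r_{s+1}.\tag{4}$$

**Lemma B.1 (Embedding).** *For $x,x'\in\mathcal M_s$,*
$$\|x-x'\|_1\le3m\|x-x'\|_\infty,\qquad\|x-x'\|_\infty\le2\|Dx-Dx'\|.$$

*Proof.* Let $a=\|x-x'\|_\infty$, and let $i\le s$ be the largest index with $r_i>a$. Among their first $i$ coordinates, both points have at most $m+1$ outside $r_i\mathbb Z$. So they differ in at most $2m+2$ of these coordinates. The remaining coordinates contribute at most $\sum_{i<j\le s}r_j\le2a$. This proves the first bound.

For the second, apply (3) at a coordinate $j$ attaining $a$. This gives $\|Dx-Dx'\|\,\|d_j\|\ge(1-3m/\Lambda)a$, and $\|d_j\|^2\le1+1/\Lambda$. □

**Lemma B.2 (Height).** *The function $H_s$ is 9-Lipschitz on $Y_s$ for $\|\cdot\|_\infty$. If $x,x'\in Y_s$ and $\|x-x'\|_\infty<H_s(x)/9$, then $x'$ lies in the cell of $x$. Every $x\in Y_s$ is within $\ell_1$-distance $CH_s(x)$ of $X_s$.*

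*Proof.* In the coordinates $(u,t)$, the function $A$ is 8-Lipschitz and $B$ is 4-Lipschitz. So $H_s$ is 9-Lipschitz on each closed cell.

The height vanishes when some $u_j\in\{0,1\}$. Hence each coordinate of $x$ in $J_s(x)$ is at least $H_s(x)/9$ from $r_s\mathbb Z$. If $\|x-x'\|_\infty<H_s(x)/9$, those $m$ coordinates of $x'$ lie in the same open grid intervals. Since $|J_s(x')|\le m$, its other coordinates before $s$ are grid points, and they equal those of $x$. So $x'$ is in the same cell. This also gives the Lipschitz bound across cells.

For the last claim, move a coordinate attaining the minimum in $B$ to the corresponding facet. This costs at most $r_sB\le20H_s(x)$, so the new height is at most $181H_s(x)$. If the new height is positive, the point lies in the hole. Moving one coordinate by at most a quarter of that height then reaches the rim. □

**Lemma B.3 (Snapping).** *Let $x_0\in Y_s$ and $0<\rho\le r_s/10^4$. Obtain $x^*$ by rounding to $(r_s/8)\mathbb Z$ every coordinate of $x_0$ that is within $200\rho$ of that grid. Let $x\in Y_s$ satisfy $\|x-x_0\|_\infty\le\rho$, and put $x_\tau=x+\tau(x^*-x)$. Then $\|x^*-x\|_1\le Cm\rho$, and for all small $\tau>0$:*

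1. *$x_\tau\in Y_s$, and $x_\tau\in X_s$ if $x\in X_s$.*
2. *If $x_0\in X_s$, then $H_s(x_\tau)\le(1-\tau)H_s(x)$.*

*Proof.* At most $m+1$ coordinates of $x_0$ move, so the norm bound follows from Lemma B.1. Every coordinate of $x$ that lies in $(r_s/8)\mathbb Z$ agrees with $x^*$. Thus $x_\tau$ stays in the smallest grid face containing $x$, which proves (1).

For (2), we may assume $H_s(x)>0$. Lemma B.2 gives $H_s(x)\le9\rho$. Both $A$ and $B$ are minima of affine functions of one coordinate, each vanishing on the finer grid. An active piece of $B$ has its zero within $180\rho$ of the corresponding coordinate of $x$. The same holds for $A$ when $A\ge0$. These pieces therefore vanish at $x^*$, and they scale by $1-\tau$ along $x_\tau$. If $A<0$, then $A_+$ stays zero for small $\tau$. □

## C Proof of Proposition 4.1

We bound derivatives of (1) by moving a minimizer along with $y$. Suppose $x$ is a minimizer at $y$, and $x+\tau V\in Y_s$ for small $\tau>0$. Then $\partial_vg_s(y)$ is at most the upper derivative of the objective along $(v,V)$.

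### C.1 Descent within one scale

**Lemma C.1.** *Let $\gamma=g_s(y)\ge r_{s+1}$, and assume $\gamma\le hr_s$ if $s\ge1$. There is a unit vector $v$ such that $\partial_vg_s(y')\le-m^{-12}$ whenever $\|y'-y\|\le\gamma/10$.*

*Proof.* Consider all minimizers $x$ at all such points $y'$. Each satisfies $\|y-Dx\|\le1.2\gamma$. By Lemma B.1, any two are within $5\gamma$ in $\|\cdot\|_\infty$.

*Case 1: every minimizer has $\lambda H_s(x)\le\gamma/10$.* Fix one minimizer $x_0$, snap it with $\rho=5\gamma$, and put $v=Dx^*-y$. For $s=0$ there is nothing to snap, and $v=-y$.

Move $x$ toward $x^*$. The residual $q=y'-Dx$ has velocity $-q+(y'-y)$. Using $\|q\|^2/|q|_s\ge|q|_s-\omega_s$ and (4), we get
$$\partial_vg_s(y')\le-|q|_s+\omega_s+\gamma/10+C\lambda m\gamma\le-\gamma/2.$$
Also $\|v\|\le Cm\gamma$, so normalizing $v$ proves the claim.

*Case 2: some minimizer $x_0$ has $\lambda H_s(x_0)>\gamma/10$.* By Lemma B.2, all minimizers lie in its cell. In the coordinates $(u,t)$, they are within $5h$ of $(u_0,t_0)$. We find one vector $V$, with $\|V\|_\infty\le2$, that is feasible at every minimizer and satisfies $\partial_VH_s\le-1/200$ there.

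Suppose first that $A_+(x_0)\ge B(x_0)/20$. Then $r_sA(x_0)>\gamma/(20\lambda)$, so $A>0$ at every minimizer. Take $V=(u_0-o,\ t_0-2)$. It is feasible because $u$ is interior, $t>0$ and $V$ decreases $t$. The function $1-A\ge1/2$ is positively homogeneous about $(o,2)$. Therefore
$$\partial_VH_s\le-\tfrac12+40h+\tfrac8{20}\le-\tfrac1{200}.$$

Suppose instead that $A_+(x_0)<B(x_0)/20$. Then $r_sB(x_0)>\gamma/\lambda$, so every minimizer is interior to the cell. Every minimizer also has $A\le1/20+40h\le1/16$. Take $V=(u_0-o,\ t_0-1/2)$.

An active piece of $A$ has either $t\le1/8$ or $|u_j-o_j|\ge15/128$. In both cases $V$ decreases that piece, and $1-B\ge1/8$. The function $1-B$ is positively homogeneous about $(o,1/2)$. Hence
$$\partial_VH_s\le\tfrac1{20}\big(-\tfrac18+20h\big)\le-\tfrac1{200}.$$

In either situation, put $v=DV$. The residual does not move, so $\partial_vg_s(y')\le-\lambda/200+2(m+1)\nu$. Since $\|v\|\le4(m+1)$, normalizing proves the claim. □

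### C.2 Descent between two scales

**Lemma C.2.** *Let $0\le s<k$, $r=r_{s+1}$ and $d=d_{s+1}$. Suppose $g_{s+1}(y)\ge hr/4$. The following hold for all $\|y'-y\|\le\nu r$ and $c\in\{0,1\}$.*

1. *$g_s(y'-crd)\ge m^{-5}r$.*
2. *If $\operatorname{dist}(y,DX_s)\le m^4r$, there is a unit vector $v$, independent of $y'$ and $c$, with $\partial_vg_s(y'-crd)\le-m^{-12}$.*
3. *If $g_{s+1}(y)\le6hr$, then (2) applies, and the same $v$ satisfies $\partial_vg_{s+1}(y')\le-m^{-12}$.*

*Proof.* Take any $x\in Y_s$ and $t\in[0,r]$. Replace $x$ by the nearby point of $X_s$ from Lemma B.2, and append $t$. This gives a candidate for $g_{s+1}(y')$. By (4),
$$\|y'-Dx-td\|+CH_s(x)\ge hr/5.\tag{5}$$
With $t=cr$, this yields $g_s(y'-crd)\ge\lambda hr/C$, which proves (1).

For (2), let $x_0\in X_s$ minimize $\|y-Dx_0\|$. Put $R=\|y-Dx_0\|+r\le2m^4r$. Using $x_0$ as a candidate shows that $g_s(y'-crd)\le3R$. So every minimizer $x$ is within $12R$ of $x_0$ in $\|\cdot\|_\infty$. Snap $x_0$ with $\rho=12R$.

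Let $t(z)\in[0,r]$ minimize $\|z-td\|$. Define
$$t^*=t(y-Dx^*),\qquad v=Dx^*+t^*d-y,$$
so that $\|v\|\le CmR$. For a minimizer $x$, put
$$t_x=t(y'-Dx),\qquad q=y'-Dx-crd,\qquad q_x=y'-Dx-t_xd.$$
The projection inequality for a segment gives $\langle q,q_x\rangle\ge\|q_x\|^2$. By (3),
$$|t^*-t_x|\le C(\nu r+mR/\Lambda)\le C\nu r.$$

Move $y'$ along $v$ and $x$ toward $x^*$. The velocity of $q$ is $-q_x+(t^*-t_x)d+(y'-y)$. Lemma B.3 gives
$$\partial_vg_s(y'-crd)\le-\frac{\|q_x\|^2}{3R}-\lambda H_s(x)+C\nu mR.$$
By (5) with $t=t_x$, the first two terms sum to at most $-m^{-6}r/C$. The last term is at most $Cm^{-7}r$. Dividing by $\|v\|\le Cm^5r$ proves (2).

For (3), let $(x,t)\in X_s\times[0,r]$ be a minimizer for $g_{s+1}(y')$. Then $\|y-Dx\|\le3r$. So (2) applies, with $R\le4r$ and $\|x-x_0\|_\infty\le12R$. By Lemma B.3, moving $(x,t)$ toward $(x^*,t^*)$ is feasible.

The residual $q=y'-Dx-td$ has velocity $-q+(y'-y)$, and $|q|_{s+1}\ge hr/5$ by (4). Hence
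$$\partial_vg_{s+1}(y')\le-hr/5+\omega_{s+1}+\nu r+C\lambda mr\le-hr/6.$$
Dividing by $\|v\|\le Cmr$ proves (3). □

### C.3 Assembly

Fix $w$, and put $\gamma_s=g_s(w-a_{s+1})$. Since $g_s$ is 1-Lipschitz,
$$|G_s^c(w)-\gamma_s|\le3r_{s+1},\qquad|g_s(w-a_s)-\gamma_s|\le2m^{-13}r_s.$$

**Only two terms matter.** Suppose $s\ge1$ and $\gamma_s\le5hr_s$. Deleting the last coordinate of a minimizer shows that $\gamma_{s-1}\le3r_s$. Hence $G_{s-1}^c\le6r_s<hr_{s-1}$, and the argument repeats at all earlier levels.

Let $s$ be the largest index in $\{1,\dots,k\}$ with $\gamma_s\le5hr_s$, or $0$ if there is none. In (2), the terms before $s-1$ vanish near $w$, and the terms after $s$ are constant near $w$. So near $w$,
$$\ell_c=(G_{s-1}^c)^2\,\psi\big(G_s^c/(hr_s)\big)+\chi_s(G_s^c)+\text{const}.\tag{6}$$
The constant lies in $[0,r_{s+1}^2]$. The first term is absent if $s=0$. The other two are absent if $s=k$.

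**Smoothness.** Averaging a 1-Lipschitz function over a ball of radius $\rho$ in $\mathbb R^b$ gives a $(b/\rho)$-Lipschitz gradient. This follows by writing the gradient as an integral over the sphere. Thus $\nabla G_j^c$ has norm at most 1 and is $(m^C/r_j)$-Lipschitz.

In (6), we have $G_{s-1}^c\le6r_s$, and $\chi_s'\le Cr_s$ for $s\ge1$. The product rule bounds the local Lipschitz constant of $\nabla\ell_c$ by $m^C$. For $s=0$, use $g_0(y)=|y|_0$ and $\|\nabla^2g_0\|\le1/g_0$, which give $\|\nabla^2(G_0^c)^2\|\le C$. The bound is uniform in $w$, so it holds globally.

**The PL inequality.** It suffices to find $\varrho\ge0$ and a unit vector $v$, both independent of $c$, such that
$$\ell_c(w)\le m^C\varrho^2,\qquad\partial_v\ell_c(w)\le-m^{-C}\varrho.\tag{7}$$
Both inequalities pass to convex combinations. The derivative bounds of Lemmas C.1 and C.2 pass to the ball averages $G_j^c$ by integration.

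*Case 1: $s\ge1$ and $\gamma_s\ge hr_s/2$.* Apply Lemma C.2 at level $s-1$, with $y=w-a_s$. We have $g_s(y)\in[hr_s/4,6hr_s]$, and all points averaged in $G_s^c(w)$ are within $\nu r_s$ of $y$. So one direction $v$ decreases every $G_{s-1}^c$ and every $G_s^c$ at rate at least $m^{-12}$. Moreover, $G_{s-1}^c\ge m^{-5}r_s$. By (6),
$$-\partial_v\ell_c\ge m^{-C}\big[r_s(\psi+\psi')+\mathbf 1_{s<k}\,\chi_s'(G_s^c)\big],$$
where $\psi$ and $\psi'$ are evaluated at $G_s^c/(hr_s)$.

If $s<k$, then either $\psi=1$ or $\chi_s'(G_s^c)=2G_s^c\ge hr_s/2$. So (7) holds with $\varrho=r_s$.

If $s=k$, then $\psi$ does not depend on $c$. Since $\psi+\psi'\ge\sqrt\psi/2$, (7) holds with $\varrho=r_k\sqrt\psi$.

*Case 2: $s=0$ or $\gamma_s<hr_s/2$.* If $s=k$, every loss vanishes near $w$, and we take $\varrho=0$.

Otherwise, $\ell_c=(G_s^c)^2+\text{const}$ near $w$. Put $y=w-a_{s+1}$. The maximality of $s$ gives $g_{s+1}(y)\ge hr_{s+1}/4$.

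If $\operatorname{dist}(y,DX_s)\le m^4r_{s+1}$, then $m^{-5}r_{s+1}\le G_s^c\le Cm^4r_{s+1}$. Lemma C.2 gives (7) with $\varrho=r_{s+1}$.

If the distance is larger, Lemma B.2 gives $\gamma_s\ge\lambda\operatorname{dist}(y,DX_s)/C\ge30r_{s+1}$. All points averaged in $G_s^c(w)$ are then within $\gamma_s/10$ of $y$. Lemma C.1 gives (7) with $\varrho=\gamma_s$.

**The remaining claims.** At $w=a_k$, the candidate $x=0$ gives $\gamma_k\le\omega_k$, so every loss vanishes. At $w=0$, we have $G_0^c\le1/2$, and the terms with $s\ge1$ sum to at most $r_1^2$. So $\ell_c(0)\le1$.

If $\mathrm{Dec}(w)=\bot$, the last cutoff in (2) equals 1. Lemma C.2(1) then gives $\ell_c(w)\ge m^{-10}r_k^2>r_{k+1}^2$. □

## D Proof of Proposition 4.2

### D.1 The simulated losses

For a pure position $j$, let $\bar c_j$ be the common bit, and put $z_j=\Lambda e_j+\bar c_jd_j$. Let $\mathcal V$ consist of $z_j$ for pure $j$, and of $(d_j,e_j,o^j)$ for mixed $j$. For pure $j$, Gaussian conditioning gives
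$$d_j=\frac{\bar c_jz_j}{\Lambda^2+1}+\tilde d_j,$$
where $\tilde d_j$ is centered Gaussian with covariance at most $I_b/b$. The pairs $(\tilde d_j,o^j)$ at pure positions are independent of $\mathcal V$.

Let $Y_s'$ consist of the points $x\in\prod_{j\le s}[0,r_j]$ such that

- $x_j=\bar c_jr_j$ for every pure $j\le s$, and
- $H_j(x)=0$ for every mixed $j<s$.

The induction of Appendix B shows that $Y_s'$ is a nonempty compact subset of $\mathcal M_s$. Define $g_s'$ by minimizing (1) over $Y_s'$, omitting the term $\lambda H_s$ when $s$ is pure. Define $\ell_c'$ by (2), with $g'_s$ in place of $g_s$.

For $c\in\mathcal C$, write $y=w-a_{s+1}-c_{s+1}r_{s+1}d_{s+1}$. If $x\in Y_s'$, the residual $y-Dx$ involves each pure position only through $z_j$. Hence $\ell'_c$ is determined by $\mathcal V$.

Let $x'$ be the lexicographically first minimizer of $\|y-Dx\|$ over $Y_s'$, and put $q'=y-Dx'$. Both are determined by $w$, $s$, $c_{s+1}$ and $\mathcal V$. Call $w$ *safe* if the following hold for every $s\in\{1,\dots,k\}$, every value of $c_{s+1}$ occurring in $\mathcal C$, and every pure $j\le s$:

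- **(a)** $|\langle q',\tilde d_j\rangle|\le\|q'\|/\Lambda$.
- **(b)** If $|J_j(x')|=m$, then for some $i\in J_j(x')$, the fractional part of $x_i'/r_j$ is at least $1/4$ from $o_i^j$.

Given $\mathcal V$, condition (a) fails with probability at most $2e^{-m^2/2}$. Condition (b) fails with probability at most $2^{-m}$. A union bound over at most $2k^2$ triples proves part 1.

### D.2 Agreement at safe points

Assume $\mathcal G$, and let $w$ be safe. Since $\|z_j\|\le2\Lambda+2$, condition (a) gives
$$|\langle q',d_j\rangle|\le4\|q'\|/\Lambda\qquad\text{for pure }j\le s.\tag{8}$$
We claim that for $s\ge1$ and $\|\tilde y-y\|\le2\omega_s/\Lambda$,
$$\min\{g_s(\tilde y),5hr_s\}=\min\{g_s'(\tilde y),5hr_s\}.\tag{9}$$

This implies part 2. If either ball average is at most $4hr_s$, its integrand is below $5hr_s$ on the whole ball, so the two averages agree. Otherwise, $\chi_s$ and the cutoff take their constant values at both. Finally, $g_0=g_0'$.

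**The holes are missed.** Suppose $g_s'(\tilde y)\le5hr_s$, with minimizer $x$. Lemma B.1 gives $\|x-x'\|_\infty\le24hr_s<r_s/8$.

Suppose $H_j(x)>0$ for a pure $j\le s$. Since $x_j\in\{0,r_j\}$, we have $B=0$ and $A>0$. So $m$ coordinates of $x/r_j$ have fractional parts within $1/8$ of $o^j$. The same coordinates of $x'/r_j$ have fractional parts at distance less than $1/4$ from $o^j$. They make up all of $J_j(x')$, which contradicts (b).

Thus $x\in Y_s$, and the two objectives agree at $x$. This gives $g_s(\tilde y)\le g_s'(\tilde y)$.

**The hidden directions do not help.** Suppose $g_s(\tilde y)\le5hr_s$, with minimizer $x$. Put $q=\tilde y-Dx$ and $E=|q|_s$. Then $\omega_s\le E\le5hr_s$, so $\|\tilde y-y\|\le2E/\Lambda$.

Obtain $\hat x$ from $x$ by resetting each pure coordinate to $\bar c_jr_j$. For mixed $i\le s$, we have $J_i(\hat x)\subseteq J_i(x)$ and $|J_i(x)|\le m$. Therefore $H_i(\hat x)$ equals either $0$ or $H_i(x)$. So $\hat x\in Y_s'$, and the height term does not increase.

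Let $a=\|x-\hat x\|_\infty$. The definition of $x'$ and Lemma B.1 give
$$\|q'\|\le\|y-D\hat x\|\le2E+6ma,\qquad\|x-x'\|_1\le6m(2E+\|q'\|).$$
At pure coordinates, $x-\hat x$ agrees with $x-x'$. Apply (3) and (8) to $D(x-x')=q'-(y-Dx)$. This gives $a\le4E+Cm^2(E+a)/\Lambda$, and hence
$$a\le5E<r_s/2.\tag{10}$$

It follows that $\|q'\|\le CmE$ and $\|x'-\hat x\|_1\le Cm^2E$. Write
$$\hat q=\tilde y-D\hat x=q'+D(x'-\hat x)+(\tilde y-y).$$
The vector $x'-\hat x$ vanishes at pure coordinates. So (3) and (8) give $|\langle\hat q,d_j\rangle|\le Cm^2E/\Lambda$ for pure $j\le s$. By Lemma B.1,
$$\|\hat q\|^2-\|q\|^2=2\langle\hat q,D(x-\hat x)\rangle-\|D(x-\hat x)\|^2\le\frac{Cm^3Ea}\Lambda-\frac{a^2}4.$$
Concavity of the square root now gives
$$|\hat q|_s-|q|_s\le\frac{Cm^3a}\Lambda-\frac{a^2}{8E}\le\min\Big\{\frac{Cm^3a}\Lambda,\ \frac{Cm^6E}{\Lambda^2}\Big\}\le\nu\min\{a,r_{s+1}\}.$$
The last step uses $m^6E/\Lambda^2\le5m^{-13}r_{s+1}$.

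By (10), $P_s(x)-P_s(\hat x)\ge\min\{a,r_{s+1}\}$. The decrease in the penalty therefore covers any increase in the distance term. So $g_s'(\tilde y)\le g_s(\tilde y)$, which completes the proof of (9).

Finally, suppose $\mathrm{Dec}(w)\ne\bot$. Apply (10) with $s=k$ and $\tilde y=w-a_k$. Each pure coordinate of the decoder's minimizer is at distance less than $r_k/2\le r_j/2$ from $\bar c_jr_j$. This proves part 3. □

## E Proofs for Sections 3 and 5

### E.1 Proof of Lemma 5.1

Draw the columns of the input independently. With probability $0.95$, let $\theta_j$ be uniform on $\{0,\pi/2\}$. Otherwise, let it be uniform on $(0,\pi/2)$. Given $\theta_j$, draw independent bits $c_{ij}$ with mean $\sin^2\theta_j$.

Encode an output word as $y\in\{-1,1\}^M$, and encode $\bot$ as $y=0$. Put $F_j(\theta)=\mathbb E[y_j\mid\theta_j=\theta]$. A consistent word is output with probability at least $0.08$. Therefore
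$$\frac{0.95}2\big(F_j(\pi/2)-F_j(0)\big)\ge0.08-0.05-0.01,$$
so $F_j(\pi/2)-F_j(0)\ge0.04$.

For interior $\theta_j$, let $U_{ij}=(c_{ij}-\sin^2\theta_j)/(\sin\theta_j\cos\theta_j)$. Otherwise, let $U_{ij}=0$. Given $\theta$, these variables are independent and centered, with variance at most 1. Differentiating the Bernoulli likelihood gives
$$F_j'(\theta)=2\,\mathbb E\Big[y_j\sum_iU_{ij}\ \Big|\ \theta_j=\theta\Big].$$
Put $Z_i=\sum_jy_jU_{ij}$. Integrating over $\theta$ yields
$$\sum_i\mathbb EZ_i\ge\frac{0.05\cdot0.04}\pi M\ge\frac M{2000}.$$

Define $Z_i'$ with the same $U_{ij}$, but run $W$ with row $i$ independently resampled given $\theta$. Then $\mathbb EZ_i'=0$ and $\mathbb E|Z_i'|\le\sqrt M$. Condition on $\theta$ and both inputs, and apply privacy to the positive and negative parts. This gives
$$\mathbb EZ_i\le\mathbb EZ_i'+(e^\epsilon-1)\mathbb E|Z_i'|+2\delta\,\mathbb E\sum_j|U_{ij}|\le2\epsilon\sqrt M+2\delta M.$$
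Summing over $i$ and using $\delta\le1/(8000n)$ gives $M/4000\le2n\epsilon\sqrt M$. □

### E.2 Proof of Theorem 3.1

**The instances.** Let $m$ be an even integer of size $C\Gamma$, for a sufficiently large constant $C$. Let $\kappa_0=m^{O(1)}$ be the bound on the condition number from Proposition 4.1. The hypotheses ensure that $p\ge b$ and $\kappa\ge\kappa_0$. Set
$$N=\lfloor p/b\rfloor,\qquad n'=\lceil n\kappa_0/\kappa\rceil\le n,\qquad k=\lfloor(8000n'\epsilon)^2/N\rfloor+1.$$

Draw independent secrets for $N$ disjoint blocks of $b$ coordinates. Given $n'$ words of length $Nk$, split word $i$ into pieces $c_i^1,\dots,c_i^N$, and set
$$\ell_i(w)=\frac1N\sum_{l=1}^N\ell^{(l)}_{c_i^l}\big(w^{(l)}\big).$$
Let the other $n-n'$ losses be zero.

Suppose $\mathcal G$ holds in every block. Squared gradient norms add across blocks, so the condition number is at most $\kappa_0n/n'\le\kappa$. After a fixed rescaling of $w$, the dataset belongs to $\mathcal F(n,p,\kappa)$.

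**The reduction.** Put $\alpha=n'r_{k+1}^2/(nN)$. Suppose an $(\epsilon,\delta)$-DP $Q$-query algorithm attains $\mathcal L(\hat w)\le\alpha$ with probability greater than $0.1$ on every dataset in the class.

Define $W$ as follows. It draws the secrets, and outputs $\bot$ if $\mathcal G$ fails in some block. Otherwise, it runs the algorithm and decodes each block of $\hat w$. It outputs $\bot$ if some block decodes to $\bot$, and the concatenated word if none does.

For fixed secrets, changing one word changes one loss, and decoding does not use the words. Hence $W$ is $(\epsilon,\delta)$-DP.

Since $k\le Cn^2$, the choice of $m$ ensures
$$5(Q+1)Nk^22^{-m}\le0.01.\tag{11}$$
If $\mathcal L(\hat w)\le\alpha$, Proposition 4.1(3) shows that no block decodes to $\bot$. So $W$ outputs a word with probability at least $0.99\cdot0.1\ge0.09$.

**Consistency.** Fix the input words. Run the algorithm, with the same random coins, on the simulated losses of Proposition 4.2. Its queries and its output depend only on the coins and on the variables $\mathcal V$ of the blocks. By (11), these at most $Q+1$ points are safe in every block with probability at least $0.99$.

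If they are safe and $\mathcal G$ holds in every block, induction over the queries shows that the real and simulated runs coincide. The output of $W$ is then consistent or $\bot$. If $\mathcal G$ fails, the output is $\bot$. So $W$ outputs an inconsistent word with probability at most $0.01$.

Lemma 5.1 now gives $Nk\le(8000n'\epsilon)^2$, contradicting the choice of $k$. Thus, on some dataset in the class, $\mathcal L(\hat w)>\alpha$ with probability at least $0.9$. Finally, $N\ge p/(2b)$ gives
$$\ln\frac1\alpha\le\ln(np)+88(k+1)\ln m\le\Gamma^C\Big(1+\frac{n^2\epsilon^2}{\kappa^2p}\Big).\qquad\square$$

### E.3 Proof of Corollary 3.3

Take $c_0=1/(2C)$, where $C\ge1$ is the constant of Theorem 3.1. Part 1 follows from Remark 2.4, because $\kappa\ln(1/\delta)=O(p^{1+c_0})$. Part 2 follows from Theorem 2.3, whose exponent at $n=R$ is at least $R^2/\mathrm{poly}(p)\ge R$.

For part 3, let $n\le R^{1/3}$ and $Q=R^{10}$. For large $p$, we have $\Gamma\le13p^{c_0}$, so $\Gamma^C\le p$. Also $\delta\le1/(8000n)$. Theorem 3.1 gives risk at least $\exp(-p-R^{2/3})>e^{-R}$ with probability at least $0.9$. □
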